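# Minimax Regret Bounds for Dueling Bandits with Recurring Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dueling bandits, one parameter vector governs the comparisons in every context, so a duel in one context should help in the others. We determine how much it helps in the model of Di et al. (2024), where the link function is known and only its first derivative is constrained. Suppose that $T$ rounds use at most $S$ distinct arm sets, each with at most $K$ arms in $\mathbb R^d$. For $S\le d\le SK$ and $T\ge dS$, we prove that the minimax regret is
$$\min\{(dSK)^{1/4},(dS)^{1/2}\}\sqrt T,$$
up to logarithmic and $d^{o(1)}$ factors. Increasing $S$ beyond $d$ does not change the rate. In particular, a fixed arm set admits regret $\tilde O(\sqrt{dT})$ with no smoothness assumption. When $S\le d$ and $K\ge dS$, learning every context from scratch is essentially optimal. The $\tilde O(d\sqrt T)$ bound of Di et al. is essentially optimal already with $d^2$ arms per round. The lower bounds hold for a link whose derivative is everywhere within one percent of the logistic derivative.

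## 1 Introduction

A dueling bandit learner presents two alternatives and observes which one is preferred (Yue et al., 2012). In the contextual version, alternatives have feature vectors, utilities are linear in the features, and a known link converts a utility difference into a winning probability (Saha, 2021; Bengs et al., 2022). Contexts often recur. A search engine sees the same queries many times, and preference data for a language model may come from a fixed pool of prompts. Shared features are meant to spare the learner from solving each context separately.

Di et al. (2024) proposed `VACDB` for this problem. Its regret is $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$, where $\sigma_t^2\le1/4$ is the variance of the $t$-th comparison. They compare this with earlier bounds of order $\sqrt{dT\log K}$ and note that the two agree when $K$ is exponential in $d$. This suggests that `VACDB` loses a factor of $\sqrt d$ on small arm sets.

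The assumptions differ, however. The earlier bounds need a link with a Lipschitz derivative, whereas `VACDB` only needs upper and lower bounds on the slope. We show that this difference is harmless for a single arm set, and that it limits what can be carried from one arm set to another. The question we study is:

> *If only the slope of the link is controlled, how much do duels in one context help in the others?*

Our contributions are as follows.

- We determine the minimax regret in terms of $d$, $T$, the number $S$ of distinct arm sets, and their size $K$. For $SK\ge d$, up to logarithmic and $d^{o(1)}$ factors, it is:

| | $K\le d\min\{S,d\}$ | $K\ge d\min\{S,d\}$ |
|---|---|---|
| $S\le d$ | $(dSK)^{1/4}\sqrt T$ | $\sqrt{SdT}$ |
| $S\ge d$ | $K^{1/4}\sqrt{dT}$ | $d\sqrt T$ |

- We give an algorithm that uses repeated duels to reduce the squared bias of a ridge estimate to $\tilde O(S)$ in the design norm. It then tests for the remaining bias directly. Neither the arm sets nor their order need be known in advance.

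- We construct hard instances in which a link very close to the logistic one conceals the best arm. The model is well specified, and the learner may know the link and all future arm sets. To our knowledge, the best previous lower bound for polynomially many, obliviously chosen arms was $\sqrt{dT}$ up to logarithms. Ours reaches $d^{1-o(1)}\sqrt T$.

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $[n]=\{1,\dots,n\}$. The logistic function is $\mu_0(u)=1/(1+e^{-u})$. Total variation distance is denoted by TV. The notation $\tilde O$ hides logarithmic factors, including powers of $\log K$.

## 2 Related Work

**Bandits with Finitely Many Arms.** For linear rewards and oblivious arm sets, the layering technique of Auer (2002) and Chu et al. (2011) gives regret $\tilde O(\sqrt{dT})$. Li et al. (2017) extended the approach to links with a bounded second derivative. Jun et al. (2021) sharpened it for the logistic link, and Bae and Lee (2026) removed the context diversity assumption in that case.

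For linear rewards and *adaptive* arm sets, Jin (2026) obtained the rates $K^{1/4}\sqrt{dT}$ for $K\le d$ and $d^{3/4}\sqrt T$ for polynomial $K\ge d$. To our understanding, that algorithm corrects a ridge estimate and aggregates over possible corrections. Our audit step follows this pattern, with its own family of corrections and aggregation rule.

**Contextual Dueling Bandits.** Saha (2021) treats the logistic link. Bengs et al. (2022) allow links with a Lipschitz derivative, under a spanning condition. With slope bounds alone, the guarantees we know of are $\tilde O(d\sqrt T)$ (Di et al., 2024), $\tilde O(\sqrt{KdT})$ through online regression (Saha and Krishnamurthy, 2022), and $\tilde O(\sqrt{SKT})$ by ignoring the features.

**Debiasing and Lower Bound Techniques.** Our estimator uses multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015) and medians of ridge estimates (Xue et al., 2020). Chayti et al. (2026) study unbiased estimation of utility gaps from comparisons. Our audit uses pairwise tests in the style of Devroye and Lugosi (2001), and the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991).

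Hiding one good arm among nearly orthogonal features is standard for *misspecified* linear bandits (Du et al., 2020; Lattimore et al., 2020). We build such features from graphs of polynomials, as in DeVore (2007), and use priors with matching moments (Lepski et al., 1999). Our new step is to make a known link play the role of the misspecification.

## 3 Problem Setup

In round $t\in[T]$, the learner sees a finite set $\mathcal A_t\subset\mathbb R^d$ and selects $x_t,y_t\in\mathcal A_t$, possibly equal. It observes $o_t\in\{0,1\}$, whose conditional mean is $\mu((x_t-y_t)^\top\theta^*)$. We call this *dueling the difference* $x_t-y_t$. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta^*-\tfrac12(x_t+y_t)^\top\theta^*\Big).$$

**Assumption 3.1.** The parameter $\theta^*$ and all arms have norm at most one.

**Assumption 3.2.** The link $\mu:\mathbb R\to[0,1]$ is increasing and differentiable, with $\mu(u)+\mu(-u)=1$. On $[-2,2]$ it satisfies $0<\kappa\le\dot\mu\le L_\mu$.

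This implies $\kappa\le1/4$. We impose the slope bounds on the range of possible utility differences, since no bounded link satisfies them on all of $\mathbb R$. The guarantee of `VACDB` applies if $\mu$ is continued linearly outside $[-2,2]$ in its estimating equation.

**Assumption 3.3.** The sequence $\mathcal A_1,\dots,\mathcal A_T$ is fixed before play. It contains at most $S$ distinct sets, each of size at most $K$.

The learner knows $\mu,\kappa,L_\mu,d,S,K$ and $T$. We assume $K\ge2$ and $SK\ge d$. If $SK<d$, the arms span at most $SK$ dimensions, and $d$ can be replaced by $SK$. Define
$$\bar S=\min\{S,d\},\qquad \Lambda=\min\big\{\sqrt{d\bar SK},\ d\bar S\big\}.$$

## 4 Algorithm

### 4.1 Overview of the Algorithm

This section treats $S\le d$. Appendix A.2 gives a simpler variant for larger $S$.

Split the occurrences of each arm set into consecutive *epochs* of nominal lengths $1,2,4,\dots$. Every epoch runs its own elimination procedure, and all epochs share their data within each layer. An epoch pauses while other arm sets are shown, and it stops when its rounds run out.

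Set
$$\iota=\lceil\log_2(4KT)\rceil,\qquad R=16\iota+1,\qquad \varepsilon_\ell=2^{-\ell},\qquad \xi_\ell=\frac{\kappa^2\varepsilon_\ell^2}{4\iota\lambda}.$$
Let $n_\ell$ be the least power of two that is at least $d/(S\xi_\ell)$. Let $L$ be the least positive integer with $\varepsilon_L\le\kappa^{-1}\sqrt{\Lambda/T}$. The factor $\lambda\geq1$ and a prior $\pi^0$ on $(\mathbb R^d)^{T+1}$ are chosen as follows.

- If $K\le dS$, take $\lambda=\sqrt{SK/d}\in[1,S]$ and $\pi^0=N(0,\frac{\lambda}{2\kappa^2}I)$.
- If $K>dS$, take $\lambda=S\iota$ and let $\pi^0$ be the point mass at zero.

**Algorithm 1: Sweep, Audit, Eliminate**

Each layer $\ell\in[L]$ starts with no batches, $V_\ell=I$ and $\pi_\ell=\pi^0$. An epoch with arm set $\mathcal A$ and nominal length $N$ proceeds as follows.

1. Set $\mathcal B\leftarrow\mathcal A$.
2. For $\ell=1,\dots,L$:
   - Let $y$ be the lexicographically first arm of $\mathcal B$, and put $\mathcal Z=\{x-y:x\in\mathcal B\}$.
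   - **Sweep.** While $\mathcal W=\{z\in\mathcal Z:\|z\|_{V_\ell^{-1}}^2>\xi_\ell\}$ is nonempty, run a batch on $\mathcal W$ (Section 4.2). When the batch finishes, store it and add its matrix $H$ to $V_\ell$.
   - **Audit.** Run $\lceil2^{\ell-L}N\rceil$ audit rounds (Section 4.3). The score of $x\in\mathcal B$ is the average of $\bar F_t(x-y)$ over these rounds.
   - **Eliminate.** Keep the arms whose score is within $10\varepsilon_\ell$ of the highest score.
3. In all remaining rounds, duel an arm of $\mathcal B$ against itself.

We call the elements of $\mathcal W$ *wide*.

### 4.2 Multilevel Inversion of the Link

Let $\psi(p)$ be obtained by clipping $p$ to $[\mu(-2),\mu(2)]$ and applying $\mu^{-1}$. Then $\psi$ is $1/\kappa$-Lipschitz and $\psi(1/2)=0$. Applying $\psi$ to an empirical frequency gives a biased utility estimate. We remove most of this bias by dueling a few random pairs many times.

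Write $n_\ell=2^J$. A *sweep* on $\mathcal W$ performs the following trial $2^{J-j}$ times, independently, for each $j=0,\dots,J$.

1. Draw $z$ uniformly from $\mathcal W$ and duel it $2^j$ times.
2. Let $\bar o$ be the mean outcome and $\bar o'$ the mean of the first half. For $j=0$, put $\bar o'=1/2$.
3. Return $2^j(\psi(\bar o)-\psi(\bar o'))z$.

The sweep takes $(J+1)n_\ell$ rounds, and its output $b$ is the sum of the returned vectors. A *batch* consists of $R$ independent sweeps. Its matrix is
$$H=\frac{n_\ell}{|\mathcal W|}\sum_{z\in\mathcal W}zz^\top.$$

Suppose a layer has completed batches $1,\dots,i$ before round $t$. Let $b_{s,r}$ be the output of sweep $r$ in batch $s$. Put $H_0=I$ and $V=\sum_{s=0}^iH_s$, and define
$$\hat f_t(z)=\operatorname*{median}_{r\in[R]}\ z^\top V^{-1}\sum_{s=1}^i b_{s,r},\qquad
\varphi_t(z)=\big(H_0^{1/2}V^{-1}z,\dots,H_i^{1/2}V^{-1}z,0,\dots,0\big).$$
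Note that $\|\varphi_t(z)\|=\|z\|_{V^{-1}}$.

### 4.3 Auditing the Remaining Bias

The bias left in $\hat f_t(z)$ has the form $\langle\varphi_t(z),u\rangle$ for one unknown vector $u$. Each guess $\omega$ of this vector gives a prediction
$$F_t(\omega,z)=\operatorname{clip}_{[-2,2]}\big(\hat f_t(z)-\langle\varphi_t(z),\omega\rangle\big).$$
An audit round first records $\bar F_t(z)=\int F_t(\omega,z)\,d\pi_\ell(\omega)$ for every $z\in\mathcal Z$. It then draws $z_t$ uniformly from $\mathcal Z$ and duels it. Writing $F=F_t(\omega,z_t)$ and $F'=F_t(\omega',z_t)$, it computes
$$Y_t(\omega)=\int\operatorname{sgn}(F-F')\,\mathbf 1\{|F-F'|\ge4\varepsilon_\ell\}\Big(o_t-\mu\big(\tfrac{F+F'}2\big)\Big)\,d\pi_\ell(\omega')$$
and updates
$$d\pi_\ell(\omega)\leftarrow\big(1+\tfrac12\kappa\varepsilon_\ell Y_t(\omega)\big)\,d\pi_\ell(\omega).$$
In words, two guesses bet against each other only when they clearly disagree. The integrand is antisymmetric and $|Y_t|\le1$, so $\pi_\ell$ remains a probability measure.

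## 5 Main Results

### 5.1 Minimax Regret Bounds

**Theorem 5.1.** *Under Assumptions 3.1–3.3, if $S\le d$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)=O\big(\iota^6\kappa^{-1}\sqrt{\Lambda T}\big).$$
*If $S>d$ and $K\le d^2$, the variant in Appendix A.2 has expected regret $\tilde O(\kappa^{-1}\sqrt{\Lambda T})$.*

In the remaining case, $\Lambda=d^2$. There, the main theorem of Di et al. (2024) gives regret $\tilde O(d\sqrt T/\kappa+dL_\mu^2/\kappa^2)$.

**Theorem 5.2.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $K\ge2$, $SK\ge d$ and $T\ge d\bar S$. There are a link and a sequence of arm sets satisfying Assumptions 3.1–3.3, with $0.99\dot\mu_0\le\dot\mu\le1.01\dot\mu_0$ on $\mathbb R$, such that every learner has*
$$\sup_{\|\theta^*\|\le1}\mathbb E\,\mathrm{Regret}(T)\ge e^{-6\sqrt{\log d\,\log\log d}}\sqrt{\Lambda T}.$$
*This holds even if the learner knows the link and the whole sequence in advance.*

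These links satisfy Assumption 3.2 with $\kappa=0.1$ and $L_\mu=0.26$. The upper and lower bounds therefore match up to logarithmic and $d^{o(1)}$ factors.

**Remark 5.3.** For a fixed arm set, Theorem 5.1 gives regret $\tilde O(\sqrt{dT}/\kappa)$ for every horizon. There is no additive warm-up term and no dependence on higher derivatives.

**Remark 5.4.** Run a separate copy of that fixed-set algorithm on each arm set, with the doubling trick. The total regret is $\tilde O(\sqrt{SdT}/\kappa)$, even if every arm set has its own parameter. By Theorem 5.2, when $S\le d$ and $K\ge dS$, knowing that these parameters are equal brings no polynomial improvement in the worst case.

**Remark 5.5.** With $S=d$ and $K=d^2$, the lower bound is $d^{1-o(1)}\sqrt T$ for every $T\ge d^2$. Hence the factor $d$ in the variance-aware bound of `VACDB` cannot be replaced by $d^{1-c}\operatorname{polylog}(K)$ for any constant $c>0$.

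**Remark 5.6.** The lower bound also holds for ordinary generalized linear bandits, where pulling $x$ returns a Bernoulli reward with mean $\mu(x^\top\theta^*)$ (Appendix C). With polynomially many arms, a one percent perturbation of the logistic slope can thus cost more than an adaptive adversary does in the linear model, where the rate is $d^{3/4}\sqrt T$ (Jin, 2026).

### 5.2 Proof Sketches

For the upper bound, each layer needs $\tilde O(S)$ batches. A batch adds $O(\kappa^{-2})$ to $\|u\|^2$, whatever its length. The Gaussian prior therefore gives mass $\exp(-\tilde O(S/\lambda))$ to guesses that correct every prediction. Sweeps and audits together cost
$$\tilde O\Big(\kappa^{-1}\sqrt{T(d\lambda+KS/\lambda)}\Big),$$
and $\lambda=\sqrt{SK/d}$ balances the two terms. When $\lambda=S\iota$, the bias is small enough that no correction is needed.

For the lower bound, one arm has a large utility, and linearity forces a small trace of it into every other arm. We add a random lattice-valued term to the utilities in each context. Its residue modulo an integer encodes the trace, and the link reads this residue and cancels the trace exactly. The residue itself is hidden, because the lattice terms have the same low-order moments for every residue and no context appears often enough to reveal higher moments.

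## 6 Conclusion

Under slope bounds alone, the number of distinct contexts is a basic parameter of contextual dueling bandits. We determined its effect on the minimax regret jointly with the dimension and the number of arms.

Several limitations remain. The lower bound loses a factor $d^{o(1)}$ and is meaningful only for large $d$. Its link depends on $d,S,K,T$ and has a large second derivative, so it says nothing against faster rates for the logistic link itself. The audit with a Gaussian prior is not known to be computationally efficient. Finally, we have not treated adaptively ordered arm sets.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Bae, Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Bengs, Saha, Hüllermeier (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*.
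- Blanchet, Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Chayti, El Bakkali, Saadi (2026). Nonsmooth nonconvex optimization from noisy comparisons: unbiased gap estimation and the price of preference feedback. arXiv:2602.05622.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- DeVore (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*.
- Devroye, Lugosi (2001). *Combinatorial Methods in Density Estimation*.
- Di, Jin, Wu, Zhao, Farnoud, Gu (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*. arXiv:2310.00968.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
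- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Jun, Jain, Mason, Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, Lu, Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML*.
- Saha (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
- Saha, Krishnamurthy (2022). Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*.
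- Xue, Wang, Wang, Zhang (2020). Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. *IJCAI*.
- Yue, Broder, Kleinberg, Joachims (2012). The $K$-armed dueling bandits problem. *JCSS*.

## Appendix A: Proof of Theorem 5.1

If $\kappa^{-1}\sqrt{\Lambda/T}\ge1$, the claim follows from $\mathrm{Regret}(T)\le2T$. We may therefore assume
$$\tfrac12\kappa^{-1}\sqrt{\Lambda/T}\le\varepsilon_L\le\kappa^{-1}\sqrt{\Lambda/T},$$
which also gives $L\le\iota$.

### A.1 The Case $S\le d$

There are at most $S\iota$ epochs, and their nominal lengths sum to at most $2T$.

We realize the interaction using independent uniform variables, indexed by the round, the layer and the mode (sweep or audit). These variables determine the sampled differences and the duel outcomes. The following lemmas are proved in Appendix B.

**Lemma A.1.** *Condition on the variables of all layers below $\ell$. Then the rounds spent in each mode of layer $\ell$, the sets $\mathcal Z$ and $\mathcal W$ used there, and its batch matrices are deterministic. Its sweep outputs are independent of each other and of its audit variables.*

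**Lemma A.2.** *A sweep with $n_\ell=2^J$ satisfies*
$$\mathbb Eb=H\theta^*+H^{1/2}u\quad\text{for some }\|u\|\le\frac1{2\kappa},\qquad \operatorname{Cov}(b)\preceq\frac{J+1}{4\kappa^2}H.$$

**Lemma A.3.** *Layer $\ell$ starts at most $3S\iota^2$ batches. They occupy $O(\iota^5d\lambda/(\kappa^2\varepsilon_\ell^2))$ rounds.*

Let $\mathcal T_\ell$ be the set of audit rounds of layer $\ell$. For $t\in\mathcal T_\ell$, let $\mathcal Z_t$ be the set $\mathcal Z$ in use, and define the excess error
$$X_t=\max_{z\in\mathcal Z_t}\big(|\bar F_t(z)-z^\top\theta^*|-5\varepsilon_\ell\big)_+\le4.$$

**Lemma A.4.** *Under the conditioning of Lemma A.1, there is a fixed vector $u$ with $\kappa^2\|u\|^2\le S\iota^2$ such that, with probability at least $1-1/T$,*
$$|\hat f_t(z)-z^\top\theta^*-\langle\varphi_t(z),u\rangle|\le\varepsilon_\ell/2\qquad\text{for all }t\in\mathcal T_\ell,\ z\in\mathcal Z_t.\tag{1}$$

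**Lemma A.5.** *Condition also on the sweep variables of layer $\ell$, and suppose (1) holds for a vector $u$. With the Gaussian prior,*
$$\mathbb E\sum_{t\in\mathcal T_\ell}X_t\le\frac{16K}{\kappa^2\varepsilon_\ell}\Big(1+\frac{\kappa^2\|u\|^2}{\lambda}\Big).$$
*With the point-mass prior, all these $X_t$ vanish provided $\kappa^2\|u\|^2\le\iota\lambda$.*

*Proof of Theorem 5.1 for $S\le d$.* Consider an epoch that completes its audit in layer $\ell$, and let $\bar X_\ell$ be the average of $X_t$ over that audit. The score of each $x\in\mathcal B$ is within $5\varepsilon_\ell+\bar X_\ell$ of $(x-y)^\top\theta^*$.

Let $x^\circ$ be the best arm in $\mathcal B$. Every retained arm has utility at least $x^{\circ\top}\theta^*-20\varepsilon_\ell-2\bar X_\ell$. If $x^\circ$ is removed, the top score exceeds its score by more than $10\varepsilon_\ell$. The top-scoring arm then has utility at least $x^{\circ\top}\theta^*-2\bar X_\ell$. So the best utility in $\mathcal B$ falls by at most $2\bar X_\ell$.

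By induction, an arm that survives layer $\ell$ has gap at most
$$20\varepsilon_\ell+2\sum_{\ell'\le\ell}\bar X_{\ell'}.\tag{2}$$
This also holds for $\ell=0$, with $\varepsilon_0=1$.

An epoch of nominal length $N$ has at most $N$ rounds. Moreover, $N\bar X_\ell$ is at most $2^{L-\ell}$ times the sum of $X_t$ over its audit. If $T_\ell$ is the total number of rounds spent in layer $\ell$, then
$$\mathrm{Regret}(T)\le40\sum_{\ell=1}^L\varepsilon_\ell T_\ell+20\varepsilon_LT+2\sum_{\ell=1}^L2^{L-\ell}\sum_{t\in\mathcal T_\ell}X_t.\tag{3}$$

Both parameter choices satisfy $d\lambda\le\iota\Lambda$. Lemma A.3 and the audit lengths give
$$T_\ell\le O\Big(\frac{\iota^6\Lambda}{\kappa^2\varepsilon_\ell^2}\Big)+2^{\ell-L+1}T+S\iota.$$
For the Gaussian prior we have $\lambda\le S$ and $KS/\lambda=\Lambda$. For the point mass we have $\iota\lambda=S\iota^2$. In either case, Lemmas A.4 and A.5 give
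$$\mathbb E\sum_{t\in\mathcal T_\ell}X_t\le\frac{32\iota^2\Lambda}{\kappa^2\varepsilon_\ell}+4.$$
Substituting into (3) and using $S\le\Lambda$, we obtain
$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\frac{\iota^6\Lambda}{\kappa^2\varepsilon_L}+\iota\varepsilon_LT\Big)=O\big(\iota^6\kappa^{-1}\sqrt{\Lambda T}\big).\qquad\square$$

### A.2 The Case $S>d$ and $K\le d^2$

Here $\Lambda=d\sqrt K$. Take $\lambda=\sqrt K$ and the Gaussian prior. There are no epochs. Each round starts with $\mathcal B=\mathcal A_t$ and passes through the layers, forming $\mathcal Z$ as before. In layer $\ell$ it does the following.

- If some $z\in\mathcal Z$ is wide, take the first such $z$ and forecast its outcome by $\hat p$. Duel it, store a batch with $H=zz^\top$ and all outputs equal to $\psi(\hat p)z$, and end the round.
- Otherwise, toss a coin with success probability $2^{\ell-L}$. On success, run one audit round and end the round. On failure, eliminate using the scores $\bar F_t(x-y)$ and move to the next layer.

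Each layer forecasts by exponential weights (Lemma E.3), trained on its own batch duels. The experts are $z\mapsto\mu(z^\top\theta)$, where $\theta$ ranges over a net of the unit ball of radius $1/(T(1+L_\mu))$ and size at most $(3T(1+L_\mu))^d$.

Let $p$ denote the true winning probability of a duel. Some expert is always within $2/T$ of $p$. Taking expectations in Lemma E.3 gives
$$\mathbb E\sum(\hat p-p)^2\le2d\log(3T(1+L_\mu))+4.$$

Put $u_0=-\theta^*$. For the $s$-th batch, put $u_s=(\psi(\hat p)-z^\top\theta^*)z/\|z\|$, so that its output equals $H_s\theta^*+H_s^{1/2}u_s$. The left side of (1) is then zero. Since $\psi$ is $1/\kappa$-Lipschitz, $\mathbb E\,\kappa^2\|u\|^2=\tilde O(d)$.

The audits of layer $\ell$ affect neither its batches nor the lower layers. After conditioning on these and on the coins of layer $\ell$, Lemma A.5 applies with the same proof. It yields
$$\mathbb E\sum_{t\in\mathcal T_\ell}X_t=\tilde O\big(\Lambda/(\kappa^2\varepsilon_\ell)\big).$$
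Define $X_t$ in the same way whenever the coin of layer $\ell$ is tossed. It is determined before the toss, so its expected sum over all these rounds is $2^{L-\ell}\,\mathbb E\sum_{t\in\mathcal T_\ell}X_t$. The gap bound (2) now holds round by round, and so (3) holds in expectation.

Each batch increases $\log\det V_\ell$ by at least $\xi_\ell/2$, and $\log\det V_\ell\le d\iota$. Hence $\mathbb ET_\ell\le2d\iota/\xi_\ell+2^{\ell-L}T$. Substitution into (3) finishes the proof. $\square$

## Appendix B: Proofs of the Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The rounds of each epoch are fixed by the sequence of arm sets. Epochs only move to higher layers, and each layer uses only its own data. So the lower layers determine when an epoch enters layer $\ell$ and with which arms.

Within layer $\ell$, the choice of $\mathcal W$ and the decision to start the audit depend only on $\mathcal Z$ and $V_\ell$. The matrix of a batch depends only on $\mathcal W$, and batches and audits have prescribed lengths. Induction on time proves the first claim. Different sweeps and audits use disjoint sets of variables, which proves the second. $\square$

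### B.2 Proof of Lemma A.2

Write $n=2^J$. Let $m_j(z)$ be the expectation of $\psi$ applied to the mean of $2^j$ duels of $z$, and put $m_{-1}=0$. The levels telescope:
$$\mathbb Eb=n\sum_{j=0}^J\mathbb E_z\big[(m_j(z)-m_{j-1}(z))z\big]=n\,\mathbb E_z[m_J(z)z].$$
The Lipschitz bound on $\psi$ gives $|m_J(z)-z^\top\theta^*|\le1/(2\kappa\sqrt n)$. Thus, for every $v$,
$$|v^\top(\mathbb Eb-H\theta^*)|\le\frac{\sqrt n}{2\kappa}\mathbb E_z|v^\top z|\le\frac{\|H^{1/2}v\|}{2\kappa}.$$
This is equivalent to the first claim.

At level $j$ we have $\mathbb E[(\bar o-\bar o')^2\mid z]\le2^{-j}/4$. By independence of the trials,
$$\operatorname{Var}(v^\top b)\le\sum_{j=0}^J2^{J-j}\,4^j\,\frac{2^{-j}}{4\kappa^2}\,\mathbb E_z(v^\top z)^2=\frac{J+1}{4\kappa^2}v^\top Hv.\qquad\square$$

### B.3 Proof of Lemma A.3

Call a completed batch *productive* if at least half of its set $\mathcal W$ is still wide after the update. Let $V'$ be the updated matrix. For a productive batch,
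$$\log\det V'-\log\det(V'-H)\ge\operatorname{tr}(V'^{-1}H)\ge\frac{n_\ell\xi_\ell}2\ge\frac d{2S}.$$
Every completed batch uses at least $n_\ell$ rounds and has $H\preceq4n_\ell I$. Hence $\log\det V_\ell\le d\log(1+4T)\le d\iota$, and there are at most $2S\iota$ productive batches.

The matrix $V_\ell$ only increases, so the wide set of an epoch only shrinks. Each completed batch that is not productive halves this set. An epoch therefore has at most $1+\log_2K$ such batches, and at most one unfinished batch. The total number of batches is at most $2S\iota+S\iota^2\le3S\iota^2$.

A batch occupies at most $\min\{T,R(J+1)n_\ell\}\le R\iota n_\ell$ rounds. The second claim follows from $n_\ell\le2d/(S\xi_\ell)$. $\square$

### B.4 Proof of Lemma A.4

Put $u_0=-\theta^*$. Let $u_s$ be the vector from Lemma A.2 for the $s$-th completed batch, and set the remaining blocks of $u$ to zero. By Lemma A.3,
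$$\kappa^2\|u\|^2\le\tfrac1{16}+\tfrac34S\iota^2\le S\iota^2.$$

Fix $t\in\mathcal T_\ell$ and $z\in\mathcal Z_t$. Then $\|z\|^2_{V^{-1}}\le\xi_\ell$. The $R$ numbers whose median is $\hat f_t(z)$ are independent, and each has mean
$$z^\top V^{-1}\Big((V-I)\theta^*+\sum_{s=1}^iH_s^{1/2}u_s\Big)=z^\top\theta^*+\langle\varphi_t(z),u\rangle.$$
A completed batch has $J+1\le\iota$. So each number has variance at most $\iota\xi_\ell/(4\kappa^2)\le\varepsilon_\ell^2/16$.

By Chebyshev's inequality, each deviates from its mean by more than $\varepsilon_\ell/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\le(4KT)^{-2}$. A union bound over at most $KT$ pairs $(t,z)$ proves (1). $\square$

### B.5 Proof of Lemma A.5

Write $\varepsilon=\varepsilon_\ell$. Define
$$\mathcal C=\{\omega:|\langle\varphi_t(z),\omega\rangle|\le\varepsilon/2\text{ for all }t\in\mathcal T_\ell,\ z\in\mathcal Z_t\},\qquad G=u+\mathcal C.$$
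These sets are fixed under our conditioning. By (1), every $\omega\in G$ satisfies $|F_t(\omega,z)-z^\top\theta^*|\le\varepsilon$ for all these $t$ and $z$.

If $\kappa^2\|u\|^2\le\iota\lambda$, then $|\langle\varphi_t(z),u\rangle|\le\sqrt{\xi_\ell}\|u\|\le\varepsilon/2$. Hence $0\in G$, which proves the claim for the point mass.

Under the Gaussian prior, each $\langle\varphi_t(z),\omega\rangle$ has variance at most $\varepsilon^2/(8\iota)$. Thus $\pi^0(\mathcal C)\ge1-2KTe^{-\iota}\ge1/2$. Lemma E.1 gives
$$\log(1/\pi^0(G))\le1+\kappa^2\|u\|^2/\lambda.\tag{4}$$

Fix $\omega\in G$. With $F=F_t(\omega,z)$, $F'=F_t(\omega',z)$ and the current measure $\pi_\ell$, put
$$e_t(z)=\int|F-F'|\,\mathbf 1\{|F-F'|\ge4\varepsilon\}\,d\pi_\ell(\omega').$$
Then $|\bar F_t(z)-z^\top\theta^*|\le5\varepsilon+e_t(z)$. Consequently the average of $e_t$ over $\mathcal Z_t$ is at least $X_t/K$.

Whenever $|F-F'|\ge4\varepsilon$,
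$$\operatorname{sgn}(F-F')\Big(z^\top\theta^*-\frac{F+F'}2\Big)\ge\frac{|F-F'|}2-\varepsilon\ge\frac{|F-F'|}4.$$
So, given the past and $z_t$, the mean of $Y_t(\omega)$ is at least $\kappa e_t(z_t)/4$. Also $Y_t(\omega)^2\le|Y_t(\omega)|\le e_t(z_t)/(4\varepsilon)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\mathbb E\log\big(1+\tfrac12\kappa\varepsilon Y_t(\omega)\big)\ge\frac{\kappa^2\varepsilon}{16}\,\mathbb Ee_t(z_t)\ge\frac{\kappa^2\varepsilon}{16K}\,\mathbb EX_t.\tag{5}$$

The product $\prod_t(1+\frac12\kappa\varepsilon Y_t(\omega))$ is a probability density with respect to $\pi^0$. By Jensen's inequality, the average of its logarithm under $\pi^0(\cdot\mid G)$ is at most $\log(1/\pi^0(G))$. Sum (5) over $t$, average over $\omega\in G$, and apply (4). $\square$

## Appendix C: Proof of Theorem 5.2

Replace $S$ by $\bar S$ and then $K$ by $\min\{K,dS\}$. This leaves $\Lambda$ unchanged and gives $\Lambda=\sqrt{dSK}$. Throughout, $d$ is sufficiently large.

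Put $\nu=\sqrt{\log d\,\log\log d}$ and choose a prime $q\in[e^\nu,2e^\nu]$. Note that $q$ eventually exceeds every fixed power of $\log d$. Let $g=\lfloor\sqrt{dS/K}\rfloor$ and $d_1=d/g$. Then
$$1\le g\le S,\qquad \Lambda\le Sd_1,\qquad Sd_1/g\le4K.\tag{6}$$

We use the following testing lemma. The lemmas of this appendix are proved in Appendix D.

**Lemma C.1.** *Consider $n$ rounds whose arms are labeled by a common set of size $K'\ge2$. For each label $a$, let $P_a$ be a law of the interaction under which every other arm has gap at least $\delta$ in those rounds. Suppose some law $Q$ satisfies $\frac1{K'}\sum_a\mathrm{TV}(P_a,Q)\le1/4$. Then the expected regret in those rounds, averaged over $a$, is at least $\delta n/4$.*

### C.1 The Case $d_1<2q^6$

Here the classical multi-armed construction suffices, with the link $\mu_0$. Put $K'=\min\{K,d\}$ and $S'=\lfloor d/K'\rfloor\le S$. Use $S'$ disjoint sets of $K'$ standard basis vectors, each shown $n=\lfloor T/S'\rfloor\ge d$ times. Leftover rounds repeat a set at the end and are ignored.

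In each set, give an independent uniformly random arm utility $\delta=\frac12\sqrt{K'/n}$, and give the others utility zero. Then $\|\theta^*\|^2=S'\delta^2\le1/4$.

Fix one set and condition on the utilities in the others. Let $Q$ make all duels in this set fair. By the chain rule and Lemma E.2, the average of $\mathrm{KL}(Q\|P_a)$ is at most $(\delta^2/8)(2n/K')=1/16$. Pinsker's inequality and Lemma C.1 give total regret at least $S'\delta n/4\ge\sqrt{dT}/16$.

By (6), $\Lambda\le2q^6d$. So this regret is at least $e^{-6\nu}\sqrt{\Lambda T}$.

### C.2 The Case $d_1\ge2q^6$

**Parameters.** Let $p$ be the largest integer with $q^{2p}\le d_1/2$, so that $p\ge3$. Set
$$r=\Big\lceil\frac{2\log d}{\log q}\Big\rceil,\qquad k=q^2+q^4,\qquad m=\Big\lceil\frac S{4gk}\Big\rceil,\qquad n_0=\Big\lfloor\frac T{gm}\Big\rfloor,$$
$$B=4r^3,\qquad D=\lceil4\log_2d\rceil,\qquad W=(D+1)B,\qquad \Gamma=2q^2W,$$
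$$\gamma=n_0^{-1/2},\qquad \tau=\gamma/\Gamma,\qquad \rho=10^{-3}\tau,\qquad \Delta=\rho\,(q/r)^p.$$

Either $m=1$ or $m\le S/(2gk)$. In both cases $gm\le S$ and $mk\le d_1/2$. It follows that $n_0\ge d$ and $gmn_0\ge T/2$.

We have $r\le\log d<q$, and $W$ is polylogarithmic in $d$. Since $3\le p\le\log d/(2\nu)$,
$$r^{2p}\le e^\nu,\qquad \Delta\ge4\gamma,\qquad \Delta^2\le\frac{d_1}{2\Gamma^2n_0}.\tag{7}$$

**Arm sets.** We use $g$ independent groups on disjoint coordinates. Each group has $m$ arm sets and uses $q^{2p}+mk\le d_1$ coordinates. Every arm set is shown $n_0$ times, in any fixed order. Leftover rounds are handled as above. We now describe one group.

Label the arms by $K$ distinct polynomials of degree less than $r$ over $\mathbb F_q$. This is possible because $q^r\ge d^2\ge K$. Let $\phi(v)\in\{0,1\}^{q^2}$ be the indicator of the graph of $v$. The agreement count
$$s_a(v)=\langle\phi(a),\phi(v)\rangle$$
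equals $q$ when $v=a$ and lies in $\{0,\dots,r-1\}$ otherwise.

Put $\Phi(v)=(\phi(v),\phi(v)^{\otimes2})\in\{0,1\}^k$. Arm set $j\in[m]$ consists of the unit vectors
$$x_{j,v}=\frac1{\sqrt2}\Big(\frac{\phi(v)^{\otimes p}}{q^{p/2}},\ \frac{e_j\otimes\Phi(v)}{\sqrt{q+q^2}}\Big),$$
where $e_j$ is the $j$-th standard basis vector of $\mathbb R^m$.

**Prior.** Draw a label $a$ uniformly and put $c_a=(\phi(a),2r\,\phi(a)^{\otimes2})\in\mathbb Z^k$. Let $U_0,\dots,U_D$ be independent and uniform on $\{0,\dots,B-1\}$. Given $a$, draw $w_1,\dots,w_m\in\{0,\dots,W\}^k$ with all coordinates independent. Coordinate $i$ of each $w_j$ has the law of $U_0+\dots+U_D$ conditioned on being congruent to $(c_a)_i$ modulo $B$.

The group's part of $\theta^*$ is
$$\sqrt2\Big(\Delta\,\frac{\phi(a)^{\otimes p}}{q^{p/2}},\ \tau\sqrt{q+q^2}\,(w_1,\dots,w_m)\Big).$$
Using (7), $n_0\ge d$ and $gmk\le d/2$, we get
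$$\|\theta^*\|^2\le2g\Delta^2+4gmk\,q^2W^2\tau^2\le\Gamma^{-2}+\tfrac12q^{-2}\le1.$$

The utilities are
$$f_j(v)=x_{j,v}^\top\theta^*=\rho\,(s_a(v)/r)^p+\tau\langle w_j,\Phi(v)\rangle.$$
The second term lies in $[0,\gamma]$. Thus $f_j(a)\ge\Delta$, whereas $f_j(v)\le\rho+\gamma\le\Delta/2$ for $v\ne a$.

The next lemma removes the first term from every duel that avoids the best arm.

**Lemma C.2.** *There is a link satisfying Assumption 3.2 and $0.99\dot\mu_0\le\dot\mu\le1.01\dot\mu_0$, of the form $\mu=\mu_0\circ h$ with $|h(u)|\le2|u|$, that has the following property. For every $(a,w)$ in the support of the prior, every $j$, and all $v,v'\ne a$,*
$$\mu\big(f_j(v)-f_j(v')\big)=\mu_0\big(\tau\langle w_j,\Phi(v)-\Phi(v')\rangle\big).\tag{8}$$

Fix a group and condition on the parameters of all other groups. Let $P_a$ be the law of the transcript given $a$, averaged over $w$. Define $Q_a$ in the same way, except that *every* duel in this group uses the probability on the right side of (8).

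**Lemma C.3.** *For all labels $a$ and $a'$, $\mathrm{TV}(Q_a,Q_{a'})\le e\,m\,2^{-D}\le\min\{1/K,1/8\}$.*

*Proof of Theorem 5.2.* Let $Q=Q_{a_0}$ for a fixed label $a_0$. The group has $n=mn_0$ rounds. Let $N_a$ count those in which label $a$ is dueled. Since $\sum_aN_a\le2n$, Lemma C.3 gives
$$\frac1K\sum_a\mathbb E_{Q_a}N_a\le\frac{3n}K.$$

Given $w$, the outcome laws under $P_a$ and $Q_a$ differ only in duels involving $a$. In such a duel, the two logits differ by at most $2(\Delta+\gamma)+\gamma\le4\Delta$. Convexity of KL, the chain rule and Lemma E.2 give
$$\mathrm{KL}(Q_a\|P_a)\le2\Delta^2\,\mathbb E_{Q_a}N_a.$$
By Pinsker's inequality, (7) and (6),
$$\frac1K\sum_a\mathrm{TV}(P_a,Q_a)\le\sqrt{\frac{3\Delta^2n}K}\le\sqrt{\frac{3md_1}{2\Gamma^2K}}\le\frac{\sqrt6}\Gamma\le\frac18.$$

Together with Lemma C.3, this verifies the hypothesis of Lemma C.1 with $\delta=\Delta/2$. Summing over groups, the expected regret under the prior is at least $gn\Delta/8\ge\Delta T/16$.

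Finally, $q^{2p}\ge d_1/(2q^2)$ and $T/n_0\ge gm\ge S/(4k)$. Therefore
$$\Delta^2T\ge\frac{10^{-6}Sd_1}{8kq^2r^{2p}\Gamma^2}\ge\frac{10^{-6}\Lambda}{64\,q^{10}W^2e^\nu}\ge256\,e^{-12\nu}\Lambda.$$
The regret under the prior is thus at least $e^{-6\nu}\sqrt{\Lambda T}$. $\square$

For Remark 5.6, a pull is a duel against the zero vector. The proof of (8) below also covers this opponent, with $\Phi=0$ and agreement count zero. The rest of the argument is unchanged.

## Appendix D: Proofs of the Lemmas in Appendix C

### D.1 Proof of Lemma C.1

Let $Z_a\in[0,1]$ be the fraction of the $2n$ selected arms that have label $a$. The regret under $P_a$ is at least $\delta n(1-\mathbb E_{P_a}Z_a)$. Since $\sum_aZ_a=1$, the average of $\mathbb E_{P_a}Z_a$ is at most $1/K'+1/4\le3/4$. $\square$

### D.2 Proof of Lemma C.2

For $s\in\{0,\dots,r-1\}$, put $E(s)=s+2rs^2$, so that $0\le E(s)<B/2$. For $v\ne a$, the prior ensures
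$$\langle w_j,\Phi(v)\rangle\equiv\langle c_a,\Phi(v)\rangle=E(s_a(v))\pmod B.\tag{9}$$

The residue of $E(s)-E(s')$ modulo $B$ determines this integer, because its absolute value is less than $B/2$. Reducing modulo $2r$ then determines $s-s'$, and hence also $s^2-s'^2$. So the residue either shows that $s=s'$ or determines the pair $(s,s')$.

We can therefore define $\chi:\mathbb Z\to[-1,1]$ by
$$\chi(i)=(s/r)^p-(s'/r)^p\quad\text{if }i\equiv E(s)-E(s')\pmod B,$$
and $\chi(i)=0$ if there is no such pair. This function is odd.

Let $\beta:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1/4,1/4]$, supported in $(-1/2,1/2)$, and with $|\beta'|\le5$. Define
$$h(u)=u-\rho\sum_{i\in\mathbb Z}\chi(i)\,\beta(u/\tau-i).$$
The function $h$ is odd and does not depend on $a$ or $w$. It satisfies $|h'-1|\le0.005$ and $|h(u)-u|\le0.001$. In particular $|h(u)|\le2|u|$. Since $\log\dot\mu_0$ is 1-Lipschitz, $\mu=\mu_0\circ h$ has $\dot\mu/\dot\mu_0\in[0.99,1.01]$.

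For $v,v'\ne a$, let $i=\langle w_j,\Phi(v)-\Phi(v')\rangle$. By (9),
$$f_j(v)-f_j(v')=\tau i+\rho\chi(i).$$
This point is within $\tau/4$ of $\tau i$, so $h$ maps it to $\tau i$. This proves (8). $\square$

### D.3 Proof of Lemma C.3

Conditioned on the residue of $U_0+\dots+U_D$, any $D$ of the summands remain independent and uniform. Every monomial of degree at most $D$ omits at least one summand. So the first $D$ moments of the sum do not depend on the residue. Consequently, every polynomial in $w_j$ of degree at most $D$ has the same expectation for all labels.

We change the laws of $w_1,\dots,w_m$ from those for $a$ to those for $a'$, one at a time. It suffices to show that each change moves the transcript law by at most $e2^{-D}$.

Fix $j$ and condition on all other vectors $w_{j'}$. Let $\mathbb E_0$ refer to the law under which duels in arm set $j$ are fair and all other duels are unchanged. Relative to this law, the likelihood ratio for $w_j=w$ is
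$$\mathcal L(w)=\prod_t\Big(1+(2o_t-1)\tanh\frac{\tau\langle w,\Phi(v_t)-\Phi(v_t')\rangle}2\Big).$$
The product runs over the $n_0$ rounds of arm set $j$, and $v_t,v_t'$ are the selected labels.

Let $\zeta$ be complex with $|\zeta|\le2$. In $\mathcal L(\zeta w)$, every argument of $\tanh$ has modulus at most $\gamma\le1/2$. So this function is analytic in $\zeta$, and every $\tanh$ has modulus at most $\tan\gamma\le\sqrt2\gamma$. Under $\mathbb E_0$, the sign $2o_t-1$ is uniform given the past and the selected labels. Successive conditioning gives
$$\mathbb E_0|\mathcal L(\zeta w)|^2\le(1+2\gamma^2)^{n_0}\le e^2.$$

Expand $\mathcal L(\zeta w)=\sum_{l\ge0}\zeta^l\mathcal L_l(w)$. For each transcript, $\mathcal L_l$ is a homogeneous polynomial of degree $l$ in $w$. Cauchy's formula on the circle $|\zeta|=2$ yields $\mathbb E_0|\mathcal L_l(w)|\le e2^{-l}$.

The terms with $l\le D$ have equal averages under the two laws of $w_j$. The total variation distance between the two mixtures is therefore at most
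$$\frac12\sum_{l>D}2e\,2^{-l}=e\,2^{-D}.$$
The second inequality of the lemma follows from $m\le d$, $K\le d^2$ and $2^D\ge d^4$. $\square$

## Appendix E: Auxiliary Lemmas

**Lemma E.1 (Gaussian shift).** *If $\pi=N(0,s^2I)$ and $\mathcal C=-\mathcal C$ is measurable, then $\pi(u+\mathcal C)\ge e^{-\|u\|^2/(2s^2)}\pi(\mathcal C)$.*

*Proof.* By symmetry, $\pi(u+\mathcal C)=e^{-\|u\|^2/(2s^2)}\int_{\mathcal C}\cosh(\langle u,\omega\rangle/s^2)\,d\pi(\omega)$. $\square$

**Lemma E.2.** *The KL divergence between Bernoulli laws with means $\mu_0(u)$ and $\mu_0(u')$ is at most $(u-u')^2/8$.*

*Proof.* It is a Bregman divergence of $\log(1+e^u)$, whose second derivative is at most $1/4$. $\square$

**Lemma E.3 (Cesa-Bianchi and Lugosi, 2006, Section 3.3).** *Suppose the outcomes and the predictions of $M$ experts lie in $[0,1]$. On every sequence, the cumulative squared loss of the exponentially weighted average forecaster with learning rate $1/2$ exceeds that of the best expert by at most $2\log M$.*
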